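# Copositivity on a random orthant: a counting theorem, a spectral threshold, and the asymmetry of detection

Claude

*Autonomous unpublished manuscript*

**Abstract** For every symmetric matrix $Q$, the number of orthants on which $Q$ is not copositive is at least the number of principal submatrices which are not positive-semidefinite. It exceeds that number by at most the number of principal submatrices with exactly one negative eigenvalue. A comparison within a factor of two holds for every randomly rotated closed convex cone. We deduce a sharp spectral criterion for copositivity of large matrices with uniformly random eigenvectors and a convergent spectrum without low outliers, and a central limit theorem for Wigner matrices with symmetric, light-tailed entries. For every $Q$, a local search with expected effort polynomial in the order and in $1/\varepsilon$ attains the lower bound of the count, up to a margin $\varepsilon$. By contrast, simplicial subdivision with semidefinite-plus-nonnegative tests needs exponentially many simplices whenever the negative spectral part of $Q$ is large and has small off-diagonal entries.

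**Keywords** copositive matrices · average-case analysis · difference-of-convex decomposition · conic intrinsic volumes

**Mathematics Subject Classification (2020)** 15B48 · 52A22 · 60B20 · 90C20 · 90C26

## 1 Preliminaries

### 1.1 Introduction

A symmetric matrix $Q$ is copositive if $\mathbf x^\top Q\mathbf x\ge0$ for all $\mathbf x\in\mathbb R^n_+$. Deciding this property is co-NP-complete [21], even with only two negative eigenvalues [9]. Bomze and Eichfelder [6] attack the problem by spectral preprocessing, tests based on a difference-of-convex decomposition (d.c.d.), and simplicial subdivision. They record a common belief, which their experiments support: violations of copositivity are easier to find than certificates for it. This raises two questions. How much do eigenvalues say about copositivity? And can the asymmetry be proved?

We answer both on average. The starting point is a theorem valid for every symmetric matrix: *copositivity on a random orthant is governed by positive-semidefiniteness of a random principal submatrix.* It has the following consequences.

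- For large matrices with uniformly random eigenvectors, under the spectral assumptions of Theorem 4.2, the threshold for copositivity is
$$\inf\{\operatorname{tr}(I_n+sQ)^{-1} : s>0,\ I_n+sQ\succ O\}=\frac n2 .$$
For a general closed convex cone, $n/2$ is replaced by $n$ minus its statistical dimension.
- On the non-copositive side of this threshold, a local search finds a violating vector in expected polynomially many steps, with probability tending to one.
- On the copositive side, if a positive fraction of the eigenvalues stays below a negative constant, the algorithm of [6] needs exponentially many simplices with probability tending to one. This holds for every d.c.d. and every subdivision rule.

The linear counterparts of these results are classical. Wendel [26] and Cover [11] count the orthants which meet a subspace. Amelunxen, Lotz, McCoy and Tropp [3] locate the threshold at which a random subspace meets a convex cone. Counting bases under random sign changes underlies the average-case analysis of pivoting methods [1,24], and we borrow that idea. Here the subspace is replaced with the nonconvex set on which a quadratic form is negative.

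For quadratic forms, the closest results known to us concern Gaussian matrices. Montanari and Richard [20] obtain the limit $\sqrt2$ for nonnegative principal component analysis of the Gaussian orthogonal ensemble. Bandeira, Kunisky and Wein [4] show that the natural semidefinite relaxation cannot certify this value, and give evidence that no efficient method can. Amelunxen and Lotz [2] connect cone-restricted singular values of Gaussian matrices with integral geometry. Random quadratic problems over the simplex are studied in [8]. Our counting theorem and our search algorithm need no assumption on the matrix.

Section 2 proves the counting theorem. Section 3 makes its lower bound algorithmic. Section 4 treats general cones, the spectral threshold and the fluctuations. Section 5 gives the lower bound for certificates, and Section 6 states what remains open.

### 1.2 Terminology and a motivation

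We write $\{1:n\}=\{1,\dots,n\}$, $\mathcal S^n$ for the symmetric $n\times n$ matrices, and $\Delta^s$ for the standard simplex. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. For a closed convex cone $K\ne\{\mathbf o\}$ put
$$\pi_K(Q):=\min\{\mathbf x^\top Q\mathbf x:\mathbf x\in K,\ \|\mathbf x\|=1\},\qquad \pi(Q):=\pi_{\mathbb R^n_+}(Q).$$
Thus $Q$ is $K$-copositive if and only if $\pi_K(Q)\ge0$. A vector $\mathbf x\in K$ with $\mathbf x^\top Q\mathbf x<0$ is called *violating*.

For $\sigma\in\{-1,1\}^n$ let
$$K_\sigma:=\{\mathbf x:\sigma_ix_i\ge0\text{ for all }i\},\qquad Q^\sigma:=\operatorname{Diag}(\sigma)\,Q\,\operatorname{Diag}(\sigma).$$
Then $\pi(Q^\sigma)=\pi_{K_\sigma}(Q)$. For $S\subseteq\{1:n\}$, let $\mathbb R^S$ be the space of vectors supported in $S$, and $Q_S$ the corresponding principal submatrix. Eigenvalues are ordered as $\lambda_1\le\lambda_2\le\cdots$, with $\lambda_k=+\infty$ if $k$ exceeds the order of the matrix. Inside probabilities, $\sigma$ and $S$ are uniformly distributed and independent of everything else.

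The $2^n$ matrices $Q^\sigma$ share all their principal minors, so no test based on principal eigenvalues can tell them apart. Nevertheless, these eigenvalues determine, within a factor of two, how many of them fail to be copositive. By averaging, our results apply to every *sign-invariant* random matrix, that is, one for which $Q^\sigma$ and $Q$ have the same law. Matrices with unit diagonal and independent off-diagonal entries uniform on $[-1,1]$ are an example; compare [6, Sect. 6.2].

## 2 Counting copositive orthants

### 2.1 Orthants meeting an open set

Let $T(\Omega)$ be the number of orthants $K_\sigma$ which meet a set $\Omega$, and let $c(\Omega)$ be the number of its connected components. The next lemma uses the deletion–restriction induction familiar from [11]. Its left inequality is a case of the reverse Sauer inequality of Bollobás and Radcliffe [5].

**Lemma 2.1** *For every open set $\Omega\subseteq\mathbb R^n$,*
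$$\#\{S:\Omega\cap\mathbb R^S\ne\emptyset\}\ \le\ T(\Omega)\ \le\ \sum_{S\subseteq\{1:n\}}c(\Omega\cap\mathbb R^S).$$

*Proof* We first show that an open set $W$ and a hyperplane $H$ satisfy
$$c(W\setminus H)\le c(W)+c(W\cap H).\tag{2.1}$$
Each point of $W\cap H$ is the center of a ball in $W$. The two open halves of this ball determine a pair of components of $W\setminus H$. This pair is locally constant, hence constant on each component of $W\cap H$.

We obtain a multigraph whose vertices are the components of $W\setminus H$ and whose edges are those of $W\cap H$. The components of this graph partition $W$ into open sets, so there are at most $c(W)$ of them. A graph has no more vertices than it has edges and components together. This proves (2.1).

Now let $H_i=\{\mathbf x:x_i=0\}$ and $\Omega^m=\Omega\setminus(H_1\cup\dots\cup H_m)$. Let $T_m(\Omega)$ count the sign patterns of $(x_1,\dots,x_m)$ on $\Omega^m$. We claim that
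$$\#\{S:\Omega\cap\mathbb R^S\neq\emptyset\}\le T_m(\Omega)\le c(\Omega^m)\le\sum_Sc(\Omega\cap\mathbb R^S),$$
where $S$ ranges over the sets containing $\{m+1,\dots,n\}$. The middle inequality and the case $m=0$ are immediate.

As $\Omega$ is open, every pattern counted by $T_{m-1}(\Omega)$ extends to coordinate $m$ in at least one way. Those counted by $T_{m-1}(\Omega\cap H_m)$ extend in both ways. Together with (2.1) this gives
$$T_m(\Omega)\ge T_{m-1}(\Omega)+T_{m-1}(\Omega\cap H_m),\qquad c(\Omega^m)\le c(\Omega^{m-1})+c\big((\Omega\cap H_m)^{m-1}\big).$$
Apply the induction hypothesis to $\Omega$ and to the open subset $\Omega\cap H_m$ of $H_m$. These account for the sets $S$ with $m\in S$ and $m\notin S$, respectively. Finally, $T_n(\Omega)=T(\Omega)$ by openness. □

### 2.2 The comparison theorem

**Theorem 2.2** *For every $Q\in\mathcal S^n$ and every $t\in\mathbb R$,*
$$\mathbb P[\lambda_1(Q_S)<t]\ \le\ \mathbb P[\pi(Q^\sigma)<t]\ \le\ \mathbb P[\lambda_1(Q_S)<t]+\mathbb P[\lambda_1(Q_S)<t\le\lambda_2(Q_S)].\tag{2.2}$$

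*Proof* Replacing $Q$ with $Q-tI_n$, we may assume $t=0$. Let $\Omega=\{\mathbf x:\mathbf x^\top Q\mathbf x<0\}$. Then $\pi(Q^\sigma)<0$ if and only if $K_\sigma$ meets $\Omega$.

Shrinking the components along the nonnegative eigenvalues of $Q_S$ retracts $\Omega\cap\mathbb R^S$ onto the negative eigenspace of $Q_S$ with the origin removed. Hence $c(\Omega\cap\mathbb R^S)$ equals $0$, $2$ or $1$, according as $Q_S$ has no, exactly one, or at least two negative eigenvalues. Apply Lemma 2.1 and divide by $2^n$. □

A related count shows that local solutions are scarce on average, however many negative eigenvalues $Q$ has.

**Proposition 2.3** *For almost all $Q\in\mathcal S^n$ and $\mathbf b\in\mathbb R^n$, the following hold.*

*(a) The number of local minimizers of $\mathbf x^\top Q\mathbf x$ over the unit vectors in $K_\sigma$ has expectation $2-2^{1-n}$.*

*(b) With probability at least $1-4\,\mathbb P[\lambda_1(Q_S)\le0]$, the problem $\min\{\frac12\mathbf x^\top Q\mathbf x+\mathbf b^\top\mathbf x:\mathbf x\in K_\sigma\}$ has exactly one KKT point, and this point is a global minimizer.*

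*Proof* (a) A local minimizer with support $S$ is an eigenvector of $Q_S$ for $\lambda_1(Q_S)$. Generically this eigenvalue is simple, and its two unit eigenvectors satisfy $x_i\ne0$ on $S$ and $(Q\mathbf x)_j\ne0$ off $S$. Each of them is therefore a KKT point for exactly one $\sigma$. There it satisfies the second-order sufficient condition. So the $2^n$ orthants contain $2(2^n-1)$ local minimizers in total.

(b) Generically, each $S$ determines one point $\mathbf x_S=-Q_S^{-1}\mathbf b_S$, which is a KKT point for exactly one $\sigma$. Hence the expected number of KKT points is one. Put $p=\mathbb P[\lambda_1(Q_S)\le0]$. Letting $t\downarrow0$ in (2.2) gives $\mathbb P[\pi(Q^\sigma)>0]\ge1-2p$. Each such orthant contains a global minimizer. Those among them with a second KKT point thus have probability at most $2p$. □

### 2.3 Examples

*Example 2.4* Let $L$ be a subspace of dimension $d$ in general position, with orthogonal projector $P$, and let $Q=M(I_n-P)-P$ with $M$ large. Then $Q_S$ has $\max\{0,|S|-n+d\}$ negative eigenvalues. So the number of non-copositive orthants lies between $\sum_{i<d}\binom ni$ and $\sum_{i<d}\binom ni+\binom n{d-1}$. These are the orthants meeting $L\setminus\{\mathbf o\}$, and their exact number is $\sum_{i<d}\binom ni+\binom{n-1}{d-1}$ by [11,26].

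*Example 2.5* The $5\times5$ Horn matrix has entries $-1$ at cyclically adjacent positions and $1$ elsewhere. Eleven of its principal submatrices are not positive-semidefinite: five of order three, five of order four, and the matrix itself. All but the last have exactly one negative eigenvalue. By Theorem 2.2, at most $21$ orthants contain a violating vector. This number is even, by central symmetry.

The cyclic shifts of $\pm[1,1,0,-1,0]^\top$ give the value $-3$ and already meet $20$ orthants, none of them $\mathbb R^5_+$. So the count alone proves that the Horn matrix is copositive.

## 3 Finding violating vectors

The search below adds a random linear term to the quadratic form and then descends. Step 2 is the d.c. algorithm [23] for the decomposition $A=2I_n-(2I_n-A)$; see [12] for its use in copositivity testing. Step 4 enforces an approximate second-order condition on the support, as in [25]. We write $\mathbf v^+$ for the positive part of a vector.

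**Algorithm 1** Search for a violating vector

**Require:** $M\in\mathcal S^n$ with $\|M\|\le1$, and $\varepsilon\in(0,1]$.

0. Draw a standard Gaussian vector $\mathbf b$. Put $A=M+\frac\varepsilon2I_n$, $f(\mathbf x)=\frac12\mathbf x^\top A\mathbf x+\mathbf b^\top\mathbf x$, $\rho=\varepsilon/(12n^{3/2})$ and $\mathbf x=\mathbf o$.
1. If $\mathbf x^\top M\mathbf x<0$, stop: $\mathbf x$ ***is a violating vector***.
2. Compute $\mathbf x'=\big(\mathbf x-\frac12(A\mathbf x+\mathbf b)\big)^+$. If $\|\mathbf x'-\mathbf x\|>\rho$, replace $\mathbf x$ with $\mathbf x'$ and go to 1.
3. Put $J=\{i:x_i'>\rho\}$. If $\lambda_1(M_J)\ge-\varepsilon$, stop with ***failure***.
4. Let $\mathbf u\in\mathbb R^J$ be a unit eigenvector for $\lambda_1(M_J)$. Replace $\mathbf x$ with the one of $\mathbf x'\pm\rho\mathbf u$ which has the smaller value of $f$, and go to 1.

We work in exact real arithmetic. One pass needs a few matrix-vector products and at most one eigenvalue computation.

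**Theorem 3.1** *On every input, the expected number of passes of Algorithm 1 is $O(n^4/\varepsilon^4)$. For every $Q\in\mathcal S^n$ with $\|Q\|\le1$, running it on $M=Q^\sigma$ gives*
$$\mathbb P[\text{failure}]\le(1+\varepsilon)\,\mathbb P[\lambda_1(Q_S)\ge-\varepsilon],\tag{3.1}$$
*where the probability on the left refers to $\sigma$ and $\mathbf b$.*

*Proof* All iterates are nonnegative. Let $\mathbf d=\mathbf x'-\mathbf x$. The projection in Step 2 gives $\nabla f(\mathbf x)^\top\mathbf d\le-2\|\mathbf d\|^2$. Since $\|A\|\le\frac32$, we get $f(\mathbf x')\le f(\mathbf x)-\|\mathbf d\|^2$. In Step 4, the mean of the two values of $f$ is
$$f(\mathbf x')+\tfrac12\rho^2\,\mathbf u^\top A\mathbf u<f(\mathbf x')-\tfrac14\varepsilon\rho^2 .$$
So each completed pass lowers $f$ by at least $\varepsilon\rho^2/4$. As long as $\mathbf x^\top M\mathbf x\ge0$,
$$f(\mathbf x)\ge\tfrac\varepsilon4\|\mathbf x\|^2-\|\mathbf b\|\|\mathbf x\|\ge-\|\mathbf b\|^2/\varepsilon .$$
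Hence at most $1+4\|\mathbf b\|^2/(\varepsilon\rho)^2$ passes are completed. This proves the first assertion.

Suppose the algorithm fails with the set $J$. The vector $\mathbf y=A\mathbf x+\mathbf b+2\mathbf d$ is nonnegative and vanishes on the support of $\mathbf x'$, hence on $J$. Let $\mathbf x''$ agree with $\mathbf x'$ on $J$ and vanish elsewhere. Then
$$\|\mathbf y-A\mathbf x''-\mathbf b\|=\|(2I_n-A)\mathbf d+A(\mathbf x'-\mathbf x'')\|\le3\rho+\tfrac32\rho\sqrt n<r:=\frac\varepsilon{2n}.\tag{3.2}$$

Now undo the signs. The vector $\mathbf g=\operatorname{Diag}(\sigma)\mathbf b$ is standard Gaussian and independent of $\sigma$. Let $P_J$ be the projector onto $\mathbb R^J$, and define
$$N_J=(I_n-P_J)-(Q+\tfrac\varepsilon2I_n)P_J,\qquad C_J=\{\mathbf z:\|N_J\mathbf z-\mathbf g\|<r\}.$$
For each fixed $J$, the set $C_J$ is open, convex and independent of $\sigma$. By (3.2), the point $\operatorname{Diag}(\sigma)(\mathbf x''+\mathbf y)$ lies in $C_J\cap K_\sigma$. Also $\lambda_1(Q_J)=\lambda_1(M_J)\ge-\varepsilon$. Therefore
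$$\mathbb P[\text{failure}]\le2^{-n}\sum_{J:\ \lambda_1(Q_J)\ge-\varepsilon}\mathbb E\,T(C_J).$$

By Lemma 2.1 and convexity, $T(C_J)$ is at most the number of coordinate subspaces meeting $C_J$. A coordinate subspace of codimension $k$ meets $C_J$ only if $\mathbf g$ is within distance $r$ of its image under $N_J$. This image has codimension at least $k$, so the event has probability at most $r^k$. Consequently
$$\mathbb E\,T(C_J)\le\sum_k\binom nkr^k=(1+r)^n\le1+\varepsilon,$$
and (3.1) follows. □

By (2.2) and (3.1), the probability of success is at least $\frac12\mathbb P[\pi(Q^\sigma)<-\varepsilon]-\varepsilon$, for every $Q$. The loss of one half is due to the submatrices with a single negative eigenvalue, as the next statement shows.

**Corollary 3.2** *In the setting of Theorem 3.1, the probability that $Q^\sigma$ is not copositive and Algorithm 1 fails is at most*
$$\varepsilon+\mathbb P[-\varepsilon\le\lambda_1(Q_S)<0]+\mathbb P[\lambda_1(Q_S)<0\le\lambda_2(Q_S)].$$

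*Proof* The algorithm fails on every copositive input. So the probability in question is $\mathbb P[\text{failure}]-\mathbb P[\pi(Q^\sigma)\ge0]$. Use (3.1) and the right inequality in (2.2). □

## 4 Spectral criteria

### 4.1 Arbitrary convex cones

Let $K$ be a polyhedral cone with dual cone $K^*$, and let $F$ be a face with linear hull $E$. Denote by $\beta(F)$ the Gaussian measure of $F$ in $E$, and by $\gamma(F)$ that of $K^*\cap E^\perp$ in $E^\perp$. The *intrinsic volumes*
$$v_k(K)=\sum_{\dim F=k}\beta(F)\gamma(F),\qquad k=0,\dots,n,$$
form a probability distribution. They extend to all closed convex cones by continuity in the conic Hausdorff metric. The mean $\delta(K)$ of this distribution is the *statistical dimension*, and its variance is $O(n)$ uniformly in $K$; see [3,19]. Self-dual cones have $\delta(K)=n/2$.

Let $L$ be a random subspace obtained by drawing $k$ with probability $v_k(K)$ and then choosing a uniformly random subspace of dimension $k$. Write $Q_L$ for the restriction of the quadratic form to $L$.

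**Theorem 4.1** *Let $K\ne\{\mathbf o\}$ be a closed convex cone and $U$ a uniformly random orthogonal matrix. For all $Q\in\mathcal S^n$ and $t\in\mathbb R$,*
$$\mathbb P[\lambda_1(Q_L)<t]\ \le\ \mathbb P[\pi_K(U^\top QU)<t]\ \le\ 2\,\mathbb P[\lambda_1(Q_L)<t].\tag{4.1}$$

*Proof* The laws of both random variables depend continuously on $Q$ and $K$, and all three terms are left-continuous in $t$. So we may assume that $K$ is polyhedral and that $Q$ has distinct eigenvalues. It also suffices to treat values $t$ which are not eigenvalues of $Q$, and to prove the left inequality with $\mathbb P[\pi_K\le t]$ in the middle. After a shift, $t=0$.

Put $M=U^\top QU$ and fix a face $F$ with linear hull $E$. Almost surely $M_E$ is nonsingular with simple eigenvalues. Indeed, this can fail only on the zero set of an analytic function on the Grassmannian, and it holds for spans of eigenvectors. Also, if $E\neq\mathbb R^n$, then almost surely $E$ contains no eigenvector of $M$.

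Let $\Gamma=O(E)\times O(E^\perp)$. Consider a random pair $(\mathbf x,\mathbf y)\in E\times E^\perp$ and an event $\mathcal A$ whose joint law is unchanged when $\Gamma$ acts on the pair. Suppose that each of $\mathbf x,\mathbf y$ is almost surely nonzero, unless its space is trivial. Averaging over $\Gamma$ gives
$$\mathbb P[\mathcal A,\ \mathbf x\in F,\ \mathbf y\in K^*]=\beta(F)\gamma(F)\,\mathbb P[\mathcal A].\tag{4.2}$$

For the right inequality, let $\mathbf x$ be a unit eigenvector for $\lambda_1(M_E)$ with a random sign. Put $\mathbf y=M\mathbf x-\lambda_1(M_E)\mathbf x$ and $\mathcal A=\{\lambda_1(M_E)<0\}$. If $\pi_K(M)<0$, a minimizer lies in the relative interior of some face. For that face, the event in (4.2) occurs for at least one of the two signs. Summing over the faces gives $\frac12\mathbb P[\pi_K(M)<0]\le\mathbb P[\lambda_1(Q_L)<0]$.

For the left inequality, let $\mathbf b$ be an independent standard Gaussian vector with projection $\mathbf b_E$ onto $E$. Put $\mathbf x=-M_E^{-1}\mathbf b_E$, $\mathbf y=M\mathbf x+\mathbf b$ and $\mathcal A=\{\lambda_1(M_E)\ge0\}$. If $\pi_K(M)>0$, then $\frac12\mathbf z^\top M\mathbf z+\mathbf b^\top\mathbf z$ attains its minimum over $K$ in the relative interior of some face. For that face, the event in (4.2) occurs. Summation gives $\mathbb P[\pi_K(M)>0]\le\mathbb P[\lambda_1(Q_L)\ge0]$. □

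### 4.2 The threshold

**Theorem 4.2** *Let $Q_n\in\mathcal S^n$ have bounded norms. Assume that their empirical eigenvalue distributions converge weakly to $\mu$, and that $\lambda_1(Q_n)\to a:=\min\operatorname{supp}\mu$. Let $K_n$ be closed convex cones with $\delta(K_n)/n\to\alpha\in(0,1)$. Then, in probability,*
$$\pi_{K_n}(U^\top Q_nU)\ \to\ \kappa:=\sup_{z<a}\Big[z+\frac{1-\alpha}{m(z)}\Big],\qquad m(z):=\int\frac{d\mu(\lambda)}{\lambda-z}.$$

*Proof* Put $H(z)=z+(1-\alpha)/m(z)$. Jensen's inequality shows that $\kappa$ is finite. By Theorem 4.1 and the variance bound for intrinsic volumes, it suffices to prove
$$\lambda_1\big((Q_n)_L\big)\to\kappa\quad\text{in probability}\tag{4.3}$$
for uniformly random subspaces $L$ with $\dim L/n\to\alpha$.

For the lower bound, fix $z<a$ and $t\in(z,H(z))$. For large $n$, every unit vector with $\mathbf x^\top Q_n\mathbf x\le t$ lies in the ellipsoid $\mathbf x^\top(Q_n-zI_n)\mathbf x\le t-z$. The Gaussian width $w$ of this set of unit vectors thus satisfies
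$$w^2\le(t-z)\operatorname{tr}(Q_n-zI_n)^{-1}=n\,(t-z)\big(m(z)+o(1)\big),$$
and $(t-z)m(z)<1-\alpha$. By Gordon's theorem [14], a uniformly random subspace of codimension $k$ misses a closed subset of the sphere of width $w$ with probability tending to one as $\sqrt k-w\to\infty$. Hence $\lambda_1((Q_n)_L)>t$ with probability tending to one.

For the upper bound we use asymptotic freeness [10] and the formula for free compressions [22]. They state that the eigenvalue distribution of $(Q_n)_L$ converges in probability to the compactly supported measure $\nu$ with $R$-transform $R_\nu(w)=R_\mu(\alpha w)$. In terms of $m_\nu(h)=\int d\nu(\lambda)/(\lambda-h)$, this reads
$$\alpha\,m_\nu(H(z))=m(z)\tag{4.4}$$
for all sufficiently negative $z$. It remains to show $\min\operatorname{supp}\nu\le\kappa$.

Suppose not. Then both sides of (4.4) are analytic on $(-\infty,a)$, so the identity holds there. Differentiating it gives $H'>0$, while the definition of $H$ gives $H'<1$. So $H$ increases to $\kappa$, and its inverse is
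$$\omega(h)=h-\frac{1-\alpha}{\alpha\,m_\nu(h)} .$$
This function is analytic near $\kappa$, with $\omega(\kappa)=a$ and $\omega'(\kappa)\ge1$. Therefore $\alpha\,m_\nu\circ\omega^{-1}$ continues $m$ analytically to a neighbourhood of $a$, with real values on the real axis. By Stieltjes inversion, $\mu$ has no mass near $a$. This contradicts the definition of $a$. □

For $a<0$ define
$$\tau(\mu):=\inf_{0<s<1/|a|}\int\frac{d\mu(\lambda)}{1+s\lambda}.$$

**Corollary 4.3** *Under the assumptions of Theorem 4.2 with $a<0$, the probability that $U^\top Q_nU$ is $K_n$-copositive tends to one if $\tau(\mu)+\alpha<1$, and to zero if $\tau(\mu)+\alpha>1$.*

*Proof* For $s=-1/z$ the integral equals $|z|m(z)$, and $H(z)=|z|\big(\frac{1-\alpha}{|z|m(z)}-1\big)$. So $\kappa>0$ in the first case. In the second case, $\kappa\le|a|\big(\frac{1-\alpha}{\tau(\mu)}-1\big)<0$. □

*Example 4.4* Let a fraction $p\in(0,\frac12)$ of the eigenvalues equal $-1$, and let the others equal $\ell\ge1$. Then
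$$\tau(\mu)=\frac{(\sqrt{p\ell}+\sqrt{1-p})^2}{1+\ell}.$$
For $p=\frac1{10}$ and a self-dual cone, the threshold is $\ell=4$. As $p\downarrow0$, it tends to $\ell=1$. So the necessary condition $\lambda_n\ge-\lambda_1$, used for preprocessing in [6, Lemma 4.5] and due to [15], becomes sharp in this limit.

### 4.3 Fluctuations

The factor two in (4.1) is too coarse to identify a limit law. The finer bound (2.2) suffices.

Let $W_n=[w_{ij}/\sqrt n]$ be symmetric with independent entries on and above the diagonal. Assume that the off-diagonal $w_{ij}$ have a fixed symmetric law of variance one. Assume that the diagonal ones have a fixed centered law of positive variance, and that both laws have exponentially decaying tails.

**Theorem 4.5** *(a) The variable $\sqrt n\,\big(\pi(W_n)+\sqrt2\big)$ converges in distribution to a centered normal variable of variance $\frac12$.*

*(b) Let $(\theta_n)$ be any bounded sequence and $Q=W_n+\theta_nI_n$. Run Algorithm 1 on $Q/\|Q\|$ with $\varepsilon=1/n$, and answer "copositive" on failure. This answer is correct with probability tending to one.*

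*Proof* By eigenvalue rigidity [13], the two least eigenvalues of $W_k$ equal $-2+O(k^{-3/5})$, and $\|W_k\|\le3$, with probability tending to one. Given $|S|=k$, the matrix $(W_n)_S$ has the law of $\sqrt{k/n}\,W_k$. Hence, with probability tending to one,
$$\lambda_j\big((W_n)_S\big)=-2\sqrt{|S|/n}+O(n^{-3/5}),\qquad j=1,2.\tag{4.5}$$
Since $|S|$ is binomial, $\sqrt n\,\big(\sqrt2-2\sqrt{|S|/n}\big)$ converges to the normal law in (a).

The matrix $W_n$ is sign-invariant, so we may average (2.2) over it. By (4.5), the last term of (2.2) then tends to zero uniformly in $t$. This proves (a).

Apart from an event of vanishing probability, each of the two events in Corollary 3.2 forces $|\theta_n-2\sqrt{|S|/n}|=O(n^{-3/5})$. This has probability tending to zero, which proves (b). □

Thus the fluctuations over the orthant are Gaussian of order $n^{-1/2}$, whereas those of $\lambda_1(W_n)$ have order $n^{-2/3}$. Part (b) includes the critical window around $\theta_n=\sqrt2$, where both answers occur with positive probability.

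## 5 Certificates are long

Write a subsimplex of $\Delta^s$ as $V(\Delta^s)$, where the $n\times n$ matrix $V$ has its vertices as columns. Call it *certified* if
$$V^\top QV=P+N\quad\text{with }P\succeq O\text{ and }N\text{ entrywise nonnegative}.\tag{5.1}$$
This includes the test of [7], and is the semidefinite test considered in [18]. It also includes all three tests of [6].

**Lemma 5.1** *If one of the tests in [6, Theorems 2.6, 2.8, 2.9] succeeds on a subsimplex, for any d.c.d., then this subsimplex is certified.*

*Proof* Rescaling the vertices does not affect (5.1). So we may work in the coordinates given by the vertices used in the test, and write the matrix as $A_+-A_-$ with $A_\pm\succeq O$.

The first test provides $\mathbf x$ such that $\mathbf p=A_+\mathbf x$ is positive and $\zeta\,(A_-)_{ii}\le p_i^2$ for all $i$, where $\zeta=\mathbf x^\top A_+\mathbf x>0$. By the Cauchy–Schwarz inequality, $P=A_+-\mathbf p\mathbf p^\top/\zeta$ and $N=\mathbf p\mathbf p^\top/\zeta-A_-$ satisfy (5.1).

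The other two tests compute a minimizer $\mathbf x$ of $\mathbf x^\top A_+\mathbf x$ over $\Delta^s$, with value $\zeta$, and require $(A_-)_{ii}\le\zeta$ for all $i$. Optimality gives $(A_+\mathbf x)_i\ge\zeta$. So the first test applies if $\zeta>0$. If $\zeta=0$, then $A_-=O$. □

In the next theorem, $Q_-$ is the negative part in the spectral d.c.d. of $Q$. The statement is deterministic.

**Theorem 5.2** *Let $n\ge2$, $\|Q\|\le1$ and $\eta\in(0,1]$. Suppose that $\operatorname{tr}(Q_-^2)\ge\eta n$ and that all entries of $Q_-$ are at least $-10^{-8}\eta^5$. Then every cover of $\Delta^s$ by certified subsimplices has more than $\frac12\exp(\eta^2n/400)$ members.*

*Proof* Put $c=\eta^2/400$ and $\gamma=10^{-8}\eta^5$, and suppose that a cover has at most $\frac12e^{cn}$ members.

Let $\mathbf w$ be uniformly distributed on $\Delta^s$. As $\mathbb E\|\mathbf w\|^2=2/(n+1)$, the set $B=\{\mathbf x\in\Delta^s:\|\mathbf x\|^2\le4/n\}$ has relative volume at least $\frac12$. So some member $V(\Delta^s)$ of the cover meets $B$ in relative volume at least $e^{-cn}$. This volume equals $|\det V|\cdot\mathbb P[V\mathbf w\in B]$, and both factors are at most one. Hence
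$$|\det V|\ge e^{-cn},\qquad\mathbb P[V\mathbf w\in B]\ge e^{-cn}.\tag{5.2}$$

We first show that $V$ is close to a permutation matrix. Its singular values satisfy $\sum s_i^2\le n$. Therefore
$$\sum_i(s_i-1)^2\le\sum_i(s_i^2-1-2\log s_i)\le2cn,$$
so $\|V-G\|_F^2\le2cn$ for some orthogonal matrix $G$.

Let $m_j$ be the largest entry of the column $\mathbf v_j$. Then $1-m_j\le1-\|\mathbf v_j\|^2\le-\log\|\mathbf v_j\|^2$, and Hadamard's inequality gives $\sum_j(1-m_j)\le2cn$. Form $R$ by replacing one largest entry of each column with $1$ and all other entries with $0$. Then
$$\|V-R\|_F^2\le2\sum_j(1-m_j)^2\le4cn,\qquad\|R-G\|_F^2\le12cn .$$
Each zero row of $R$ contributes $1$ to the last squared norm. So, after permuting the columns of $V$, we have $R\mathbf e_j=\mathbf e_j$ for all but at most $12cn$ indices $j$.

Next put $k=\lceil2cn\rceil\le n-1$. Any $k$ coordinates of $\mathbf w$ have joint density at most $n^k$. So the probability that $k$ or more coordinates are below $c/(4n)$ is at most
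$$\binom nk(c/4)^k\le(e/8)^k<e^{-cn}.$$
By (5.2), we can fix $\mathbf w\in\Delta^s$ with $V\mathbf w\in B$ and with fewer than $2cn$ such coordinates. The set
$$J=\{j:R\mathbf e_j=\mathbf e_j,\ w_j\ge c/(4n)\}$$
then has at least $n-14cn$ elements.

Let $P_J$ be the projector onto $\mathbb R^J$, and define
$$X=P_JQ_-P_J+\gamma\,(4n/c)^2\,\mathbf w\mathbf w^\top .$$
This matrix is positive-semidefinite and entrywise nonnegative. So (5.1) implies $\operatorname{tr}(V^\top QVX)\ge0$.

On the other hand, $VP_J=I_n+Z$ with $\|Z\|_F^2\le18cn$. Using $QQ_-=-Q_-^2$ and $\|Q\|\le1$, we obtain
$$\operatorname{tr}(V^\top QVX)\le-\operatorname{tr}(Q_-^2)+2\sqrt n\,\|Z\|_F+\|Z\|_F^2+\gamma(4n/c)^2\|V\mathbf w\|^2\le n\Big(-\eta+2\sqrt{18c}+18c+\frac{64\gamma}{c^2}\Big).$$
The last three terms in the bracket are at most $0.43\eta$, $0.05\eta$ and $0.11\eta$. So the right-hand side is negative, a contradiction. □

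Combining the three sections gives the asymmetry of detection.

**Corollary 5.3** *Let $Q_n$ be as in Theorem 4.2 with $a<0$, and let $M=U^\top Q_nU/\|Q_n\|$. With probability tending to one, the following hold.*

*(a) If $\tau(\mu)>\frac12$, then Algorithm 1, with a sufficiently small fixed $\varepsilon$, returns a violating vector for $M$. Its expected number of passes is $O(n^4)$.*

*(b) If $\tau(\mu)<\frac12$, then $M$ is strictly copositive, but every cover of $\Delta^s$ by certified subsimplices has at least $e^{c'n}$ members, for a constant $c'>0$.*

*Proof* The matrix $M$ is sign-invariant, and $M_S$ is the restriction of $Q_n/\|Q_n\|$ to a uniformly random subspace of dimension $|S|$. In case (a) we have $\kappa<0$ for $\alpha=\frac12$. So (4.3) and Theorem 3.1 apply.

In case (b), strict copositivity follows from Theorem 4.2. Since $a<0$ lies in the support of $\mu$, we have $\operatorname{tr}(M_-^2)\ge\eta n$ for some fixed $\eta>0$ and all large $n$. Given one column of $U$, any other column is uniformly distributed on the unit sphere of its orthogonal complement. By concentration on the sphere, all off-diagonal entries of $M_-$ are $O(\sqrt{\log n/n})$ with probability tending to one. The diagonal entries are nonnegative, so Theorem 5.2 applies. □

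## 6 Conclusions and outlook

Averaged over orthants, copositivity of any matrix is controlled by the two least eigenvalues of a random principal submatrix. This yields a sharp spectral threshold for randomly rotated cones, a limit law for Wigner matrices, and a polynomial search for violating vectors. For matrices with random eigenvectors it also proves the asymmetry observed in [6], within the class of subdivision methods covered by (5.1).

Three limitations should be kept in mind. First, the counting theorem and the search guarantee are statements on average. They do not improve the worst-case enumeration of principal submatrices [16] for a prescribed orthant, where there may be exponentially many local solutions [17]. Second, failure of Algorithm 1 is not a certificate of copositivity, and Theorem 5.2 does not exclude short certificates of other kinds. Third, the error bound in Corollary 3.2 is weak when many principal submatrices have exactly one negative eigenvalue. We do not know whether a different polynomial search can remove that term for every matrix.

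## References

1. Adler, I., Megiddo, N.: A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension. *J. ACM* **32**, 871–895 (1985).
2. Amelunxen, D., Lotz, M.: Gordon's inequality and condition numbers in conic optimization. arXiv:1408.3016 (2014).
3. Amelunxen, D., Lotz, M., McCoy, M.B., Tropp, J.A.: Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* **3**, 224–294 (2014).
4. Bandeira, A.S., Kunisky, D., Wein, A.S.: Average-case integrality gap for non-negative principal component analysis. In: *Mathematical and Scientific Machine Learning* (2021).
5. Bollobás, B., Radcliffe, A.J.: Defect Sauer results. *J. Combin. Theory Ser. A* **72**, 189–208 (1995).
6. Bomze, I.M., Eichfelder, G.: Copositivity detection by difference-of-convex decomposition and $\omega$-subdivision. *Math. Programming* **138**, 365–400 (2013).
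7. Bundfuss, S., Dür, M.: Algorithmic copositivity detection by simplicial partition. *Linear Algebra Appl.* **428**, 1511–1523 (2008).
8. Chen, X., Pittel, B.: On sparsity of the solution to a random quadratic optimization problem. arXiv:1802.09446 (2018).
9. Chen, Y., Xia, Y.: Standard quadratic programming is NP-hard with one negative direction. arXiv:2612.16731 (2026).
10. Collins, B., Śniady, P.: Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.* **264**, 773–795 (2006).
11. Cover, T.M.: Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* **14**, 326–334 (1965).
12. Dür, M., Hiriart-Urruty, J.-B.: Testing copositivity with the help of difference-of-convex optimization. *Math. Programming* **140**, 31–43 (2013).
13. Erdős, L., Yau, H.-T., Yin, J.: Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.* **229**, 1435–1515 (2012).
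14. Gordon, Y.: On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In: *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, 84–106. Springer, Berlin (1988).
15. Haynsworth, E., Hoffman, A.J.: Two remarks on copositive matrices. *Linear Algebra Appl.* **2**, 387–392 (1969).
16. Kaplan, W.: A test for copositive matrices. *Linear Algebra Appl.* **313**, 203–206 (2000).
17. Bomze, I.M., Schachinger, W., Ullrich, R.: The complexity of simple models – a study of worst and typical hard cases for the standard quadratic optimization problem. *Math. Oper. Res.* **43**, 651–674 (2018).
18. Sponsel, J., Bundfuss, S., Dür, M.: An improved algorithm to test copositivity. *J. Global Optim.* **52**, 537–551 (2012).
19. McCoy, M.B., Tropp, J.A.: From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.* **51**, 926–963 (2014).
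20. Montanari, A., Richard, E.: Non-negative principal component analysis: message passing algorithms and sharp asymptotics. *IEEE Trans. Inform. Theory* **62**, 1458–1484 (2016).
21. Murty, K.G., Kabadi, S.N.: Some NP-complete problems in quadratic and nonlinear programming. *Math. Programming* **39**, 117–129 (1987).
22. Nica, A., Speicher, R.: On the multiplication of free $N$-tuples of noncommutative random variables. *Amer. J. Math.* **118**, 799–837 (1996).
23. Pham Dinh, T., Le Thi, H.A.: A d.c. optimization algorithm for solving the trust-region subproblem. *SIAM J. Optim.* **8**, 476–505 (1998).
24. Todd, M.J.: Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems. *Math. Programming* **35**, 173–192 (1986).
25. Ye, Y.: On the complexity of approximating a KKT point of quadratic programming. *Math. Programming* **80**, 195–211 (1998).
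26. Wendel, J.G.: A problem in geometric probability. *Math. Scand.* **11**, 109–111 (1962).
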